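\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\oF}{\overline{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\as}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
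\newtheorem{Pro}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Def}[Lem]{Definition}
\theoremstyle{definition}
\newtheorem{Rem}[Lem]{Remark}

\begin{document}

\begin{center}
{\bfseries\Large The exact range of the strong law of large numbers for Cauchy quotient means of independent identically distributed random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We find all distributions for which the exponential, logarithmic and multiplicative Cauchy quotient means of i.i.d.\ random variables $\xi_n$, divided by suitable constants, converge to $1$ almost surely. Here $\xi_1>0$ for the first mean and $\xi_1>1$ for the other two. The three answers are different. For the multiplicative mean such a strong law holds far beyond the integrability of $\ln\xi_1$: it is enough that $\PP(\ln\xi_1>y)=o(1/(y\ln\ln\ln y))$. The triple logarithm is sharp, since for the tail $\lambda/(y\ln\ln\ln y)$ the limit points of the normalized means fill the interval $[1,\ee^\lambda]$. We also show that, for non-degenerate $\xi_1$, the logarithm of each of the three means is asymptotically normal with square root scaling and some centering if and only if $\EE((\ln\xi_1)^2)<\infty$.
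\end{abstract}

\section{Introduction}

The geometric means of positive independent identically distributed (i.i.d.) random variables $\xi_1,\xi_2,\ldots$ converge almost surely to a positive finite limit exactly when $\EE|\ln\xi_1|<\infty$. If this condition fails, then no division by constants can produce such a limit. Barczy and Burai \cite{BB} showed that, under stronger moment conditions, the three Cauchy quotient means of Himmel and Matkowski have the same limit as the geometric mean, and they proved central limit theorems for them. The present paper determines how far these theorems can be extended.

Our main result, Theorem \ref{Thm_P}, concerns the multiplicative Cauchy quotient mean. For every distribution on $(1,\infty)$, it either gives a normalization together with the exact set of almost sure limit points, or shows that every normalization leaves unbounded oscillations. It turns out that this mean satisfies a strong law for many distributions for which the geometric mean does not. Theorem \ref{Thm_BL} treats the other two means, and Theorem \ref{Thm_CLT} gives the exact moment condition for the central limit theorems.

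We write $\as$, $\stoch$ and $\distr$ for convergence almost surely (a.s.), in probability and in distribution, and $\DD^2$ for the variance. Further, $x^+:=\max(x,0)$, $x^-:=(-x)^+$ and $\ln^+x:=\ln\max(x,1)$.

\begin{Def}[Cauchy quotient means]
Let $n\geq2$. The exponential (or Beta-type) Cauchy quotient mean of $x_1,\ldots,x_n>0$ is
\[
 \cB_n(x_1,\ldots,x_n):=\Big(\frac{nx_1\cdots x_n}{x_1+\cdots+x_n}\Big)^{\frac1{n-1}}.
\]
The logarithmic and the multiplicative Cauchy quotient means of $x_1,\ldots,x_n>1$ are
\begin{align*}
 \cL_n(x_1,\ldots,x_n)&:=\frac{\sum_{i=1}^n\big(\prod_{j\ne i}x_j\big)^{\frac1{n-1}}\ln x_i}{\sum_{i=1}^n\ln x_i},\\
 \cP_n(x_1,\ldots,x_n)&:=\Big(\prod_{i=1}^nx_i^{\ln(\ln(x_1\cdots x_n)/\ln x_i)}\Big)^{\frac1{n\ln n}}.
\end{align*}
\end{Def}

For the fact that these are means, see \cite{HM1,HM2} and \cite[Appendix B]{BB}.

Throughout, $(\xi_n)_{n\in\NN}$ is an i.i.d.\ sequence of positive random variables and $Y_n:=\ln\xi_n$. We write $\cB_n$, $\cL_n$ and $\cP_n$ for the means of $\xi_1,\ldots,\xi_n$. \emph{Every statement about $\cL_n$ or $\cP_n$ assumes $\PP(\xi_1>1)=1$.} We first recall Theorems 2.2, 2.4 and, in part, 2.5 of \cite{BB}.

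\begin{Thm}[Barczy and Burai]\label{Thm_BB}
Suppose that $\sigma^2:=\DD^2(Y_1)\in(0,\infty)$, and let $\mu:=\EE(Y_1)$.
\begin{itemize}
\item[(i)] If $\EE(\xi_1)<\infty$, then, for $Q_n=\cB_n$ and for $Q_n=\cL_n$, we have $Q_n\as\ee^\mu$ and
\begin{equation}\label{clt1}
 \sqrt n\,(Q_n-\ee^\mu)\distr\cN(0,\sigma^2\ee^{2\mu}).
\end{equation}
\item[(ii)] We have $\cP_n\as\ee^\mu$. If also $\DD^2(Y_1\ln Y_1)\in(0,\infty)$, then
\begin{equation}\label{clt2}
 \sqrt n\,\Big(\ln\cP_n-\mu-\frac{\mu\ln\mu-\EE(Y_1\ln Y_1)}{\ln n}\Big)\distr\cN(0,\sigma^2).
\end{equation}
\end{itemize}
\end{Thm}

Limit theorems for quasi arithmetic means are due to de Carvalho \cite{Car} and Akaoka et al.\ \cite{AOO}. Barczy and P\'ales \cite{BP} extended the results of \cite{BB} on Bajraktarevi\'c means, which we do not consider here, to deviation means. Their theorems do not cover Cauchy quotient means. Indeed, repeating the whole sample $k$ times leaves a deviation mean unchanged, while it moves each Cauchy quotient mean to the geometric mean as $k\to\infty$. We know of no earlier improvement or converse of Theorem \ref{Thm_BB}.

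We understand the strong law of large numbers in the following wide sense.

\begin{Def}
A sequence $(Q_n)$ of positive random variables is \emph{a.s.\ stable} if $Q_n/b_n\as1$ for some constants $b_n>0$. It \emph{oscillates unboundedly} if, for every choice of constants $b_n>0$, we have $\limsup_{n\to\infty}|\ln(Q_n/b_n)|=\infty$ a.s.
\end{Def}

The closest earlier work on strong laws without a first moment concerns trimmed sums, see Mori \cite{Mori1,Mori2} and Maller \cite{Mal}. We recall the case of one omitted term.

\begin{Thm}[Mori (1976)]\label{Thm_Mori}
Let $\PP(Y_1\geq0)=1$. There are constants $c_n$ such that $\frac1n(\sum_{i\leq n}Y_i-\max_{i\leq n}Y_i)-c_n\as0$ if and only if $\int_0^\infty y\,\PP(Y_1>y)^2\,\dd y<\infty$.
\end{Thm}

The mean $\cB_n$ essentially discards the largest observation, so its behaviour is governed by Theorem \ref{Thm_Mori}. The mean $\cP_n$ is different. A very large $Y_i$ enters $\ln\cP_n$ only through its logarithm, but this logarithm is multiplied by the sum of all the other $Y_j$. This leads to a second integral test besides one of Mori's type, and to oscillations of positive but finite size.

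The results are stated in Section \ref{Sec_results} and proved in Section \ref{Sec_proofs}. Appendix \ref{App_trim} contains two lemmas on the largest observations, and Appendix \ref{App_last} contains a lemma which lets us handle arbitrary normalizing constants.

\section{Results}\label{Sec_results}

For $y>0$ and $\gamma\in\{0,1\}$, let
\[
 \oF(y):=\PP(Y_1>y),\qquad m(y):=\int_0^y\oF(t)\,\dd t,\qquad
 J_\gamma:=\int_2^\infty\frac{t\,\oF(t)^2}{(\ln t)^{2\gamma}}\,\dd t.
\]
Thus $m(y)=\EE(\min(Y_1^+,y))$. If $\PP(\xi_1>1)=1$, then we also put
\[
 I(c):=\int_1^\infty y^{-c/m(y)}\,\frac{\oF(y)}{m(y)}\,\dd y,\qquad
 \kappa:=\inf\{c>0:I(c)<\infty\},
\]
where $\inf\emptyset:=\infty$, and
\[
 \beta_n:=\frac1{\ln n}\int_0^{n\ln n}\frac{m(y)}y\,\dd y,\qquad n\geq2.
\]

We begin with the multiplicative mean.

\begin{Thm}\label{Thm_P}
Let $\PP(\xi_1>1)=1$.
\begin{itemize}
\item[(i)] If $J_1<\infty$ and $\kappa<\infty$, then $\ee^{-\beta_n}\cP_n\stoch1$, and, almost surely, the set of limit points of $(\ee^{-\beta_n}\cP_n)_{n\geq2}$ in $[0,\infty]$ is $[1,\ee^\kappa]$.
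\item[(ii)] If $J_1=\infty$ or $\kappa=\infty$, then $(\cP_n)$ oscillates unboundedly.
\end{itemize}
In particular, $(\cP_n)$ is a.s.\ stable if and only if $J_1<\infty$ and $I(c)<\infty$ for all $c>0$.
\end{Thm}

If $\mu=\EE(Y_1)<\infty$, then $y\oF(y)\leq\mu$ gives $J_0,J_1<\infty$. Moreover, $I(c)\leq\ln(\mu/m(1))$ and $\beta_n\to\mu$, so $\cP_n\as\ee^\mu$. If $\EE(Y_1)=\infty$, then $\beta_n\to\infty$. The next corollary locates the boundary of the strong law in terms of the tail alone.

\begin{Cor}\label{Cor_triple}
Let $\PP(\xi_1>1)=1$.
\begin{itemize}
\item[(i)] If $\oF(y)=o\big(1/(y\ln\ln\ln y)\big)$ as $y\to\infty$, then $\ee^{-\beta_n}\cP_n\as1$.
\item[(ii)] If $\oF(y)\sim\lambda/(y\ln\ln\ln y)$ with $\lambda\in(0,\infty)$, then the set of limit points of $(\ee^{-\beta_n}\cP_n)$ is $[1,\ee^\lambda]$ a.s., and $(\cP_n)$ is not a.s.\ stable.
\end{itemize}
\end{Cor}

For the other two means there is no intermediate case.

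\begin{Thm}\label{Thm_BL}
\begin{itemize}
\item[(i)] Let $\PP(\xi_1>0)=1$. If $\EE(Y_1^-)<\infty$ and $J_0<\infty$, then $\ee^{-\EE(\min(Y_1,n))}\cB_n\as1$. Otherwise $(\cB_n)$ oscillates unboundedly.
\item[(ii)] Let $\PP(\xi_1>1)=1$. If $\EE(Y_1)<\infty$, then $\cL_n\as\ee^{\EE(Y_1)}$. Otherwise $(\cL_n)$ oscillates unboundedly.
\end{itemize}
\end{Thm}

For $\xi_1>1$, the stability criterion in part (i) is just Mori's theorem combined with the elementary inequality \eqref{eqB} below. We include it in order to compare the three means.

\begin{Cor}\label{Cor_scale}
Let $\PP(\xi_1>1)=1$. The a.s.\ stability of $(\cL_n)$ implies that of $(\cB_n)$, which implies that of $(\cP_n)$. If $\oF(y)\sim1/(y(\ln y)^\alpha)$ with $\alpha\in\RR$, then $(\cL_n)$, $(\cB_n)$ and $(\cP_n)$ are a.s.\ stable if and only if $\alpha>1$, $\alpha>\frac12$ and $\alpha>0$, respectively.
\end{Cor}

\begin{Rem}
(i). Let $\oF(y)=1/(y\max(1,\ln y))$ for $y\geq1$. Then $m(y)=2+\ln\ln y$ for $y\geq\ee$, and $\beta_n=1+\ln\ln n+o(1)$. Hence
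\[
 \frac{\cP_n}{\ln n}\as\ee,\qquad\frac{\cB_n}{\ln n}\as\ee^2,
\]
while $(\cL_n)$ oscillates unboundedly.

(ii). Neither of the two integral tests in Theorem \ref{Thm_P} can be omitted. For $\oF(y)=1/y$, $y\geq1$, we have $J_1<\infty$ and $\kappa=\infty$. In the other direction, let $x_k:=2^k\sqrt k$ and $\PP(Y_1=\ee^{x_k})=2^k\ee^{-x_k}$, $k\in\NN$, with the remaining mass at $1$. The interval $[\ee^{x_k}/2,\ee^{x_k})$ contributes at least $3/(8k)$ to $J_1$, so $J_1=\infty$. For large $k$,
\[
 m(\ee^{x_k})\leq1+\sum_{l=1}^k2^l+\sum_{l>k}2^l\ee^{x_k-x_l}\leq2^{k+1}.
\]
Thus, in Lemma \ref{Lem_levels} below with $\theta=2$, we have $r_{k+1}\geq\sqrt k/2$, which gives $\kappa=0$.\qed
\end{Rem}

Finally, we turn to the central limit theorems. Here the three means have the same range.

\begin{Thm}\label{Thm_CLT}
Let $\xi_1$ be non-degenerate.
\begin{itemize}
\item[(i)] If $\EE(Y_1^2)<\infty$, then \eqref{clt1} holds for $\cB_n$ and $\cL_n$, and \eqref{clt2} holds for $\cP_n$, without any further moment condition.
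\item[(ii)] If $\EE(Y_1^2)=\infty$ and $(Q_n)$ is any of $(\cB_n)$, $(\cL_n)$, $(\cP_n)$, then $\sqrt n\,|\ln Q_n-c_n|\stoch\infty$ for every real sequence $(c_n)$.
\end{itemize}
\end{Thm}

\section{Proofs}\label{Sec_proofs}

Let $S_n:=Y_1+\cdots+Y_n$, $M_n:=\max_{i\leq n}Y_i$, $T_n:=S_n-M_n$ and $\cF_n:=\sigma(Y_1,\ldots,Y_n)$. The definitions of the means give
\begin{gather}
 T_n\leq(n-1)\ln\cB_n\leq T_n+\ln n,\label{eqB}\\
 \ln\cL_n=\frac{S_n}{n-1}+\ln\Big(\frac1{S_n}\sum_{i=1}^nY_i\ee^{-Y_i/(n-1)}\Big)\in\Big[\frac{T_n}{n-1},\frac{S_n}{n-1}\Big],\label{eqL}\\
 \ln\cP_n=\frac{H_n}{n\ln n},\qquad\text{where}\quad H_n:=S_n\ln S_n-\sum_{i=1}^nY_i\ln Y_i.\label{eqP}
\end{gather}
We use the symmetric function
\[
 G(s,y):=(s+y)\ln(s+y)-s\ln s-y\ln y,\qquad s,y>0,
\]
which appears in \cite[Appendix C]{BB} for a different purpose. Since $\partial_yG(s,y)=\ln(1+s/y)$, it increases in both variables. From $G(s,y)=s\ln(1+y/s)+y\ln(1+s/y)$ we get
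\begin{equation}\label{eqG}
 s\ln(1+y/s)\leq G(s,y)\leq s+s\ln(1+y/s).
\end{equation}
Its role here comes from the identity
\[
 \Delta_n:=H_{n+1}-H_n=G(S_n,Y_{n+1}).
\]

Until the end of the proof of Corollary \ref{Cor_triple}, we assume $\PP(Y_1>0)=1$ and write
\[
 a_n:=n\ln n,\qquad A_j:=a_{2^j},\qquad q_j:=2^j\oF(A_j),\qquad\rho(y):=\frac{\ln y}{m(y)}.
\]
This agrees with the notation of Appendix \ref{App_trim} for $\gamma=1$. We first replace $I(c)$ by a series.

\begin{Lem}\label{Lem_levels}
Let $\EE(Y_1)=\infty$ and $\theta>1$. For $k\in\NN$, define $t_k$ by $m(t_k)=\theta^k$, and put $r_k:=\theta^{-k}\ln t_k$ and $\Sigma(c):=\sum_{k\geq1}\ee^{-cr_k}$. Then, for $c>0$,
\[
 I(c)<\infty\ \Longrightarrow\ \Sigma(\theta c)<\infty,\qquad
 \Sigma(c)<\infty\ \Longrightarrow\ I(\theta c)<\infty.
\]
Moreover, $\kappa<\infty$ implies $m(y)=o(\ln y)$ as $y\to\infty$.
\end{Lem}

\begin{proof}
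The function $m$ is an increasing bijection of $(0,\infty)$, and $t_k\geq\theta^k>1$. We have
\begin{equation}\label{eqrho}
 r_k/\theta\leq\rho(y)\leq\theta r_{k+1},\qquad y\in[t_k,t_{k+1}],
\end{equation}
and the integral of $\oF/m$ over this interval is $\ln\theta$. As $y^{-c/m(y)}=\ee^{-c\rho(y)}$, both implications follow. If $\kappa<\infty$, then $r_k\to\infty$, and hence $\rho(y)\to\infty$.
\end{proof}

The next proposition isolates the effect of the largest observation.

\begin{Pro}\label{Pro_repr}
Suppose that $J_1<\infty$ and $m(y)=o(\ln y)$. Define $j=j(n)$ by $2^{j-1}<n\leq2^j$. Then
\[
 \ln\cP_n-\beta_n-\frac{m(A_j)}{\ln n}\ln^+\frac{M_n}{A_j}\as0.
\]
\end{Pro}

\begin{proof}
Write $A:=A_j$, so that $1\leq A/a_n\leq4$. The functions
\[
 \phi_1(z):=\min(z,1),\qquad\phi_2(z):=\int_0^z\ln^+(1/w)\,\dd w
\]
satisfy the assumptions of Lemma \ref{Lem_trim}, and $\phi_2(z)=z+z\ln(1/z)$ for $z\in(0,1]$. By Fubini's theorem,
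\[
 A\EE(\phi_1(Y_1/A))=m(A),\qquad
 A\EE(\phi_2(Y_1/A))=\int_0^A\ln\Big(\frac Ay\Big)\oF(y)\,\dd y=\int_0^A\frac{m(y)}y\,\dd y.
\]
Let $\sum'$ denote the sum over $i\leq n$ with one index of a maximal $Y_i$ omitted. By Lemma \ref{Lem_two}, a.s.\ for all large $n$, each $Y_i$ occurring in $\sum'$ is at most $A$. So Lemma \ref{Lem_trim} yields, almost surely,
\begin{gather}
 \big(T_n-nm(A)\big)\Big(1+\ln^+\frac{M_n}A\Big)=o(a_n),\label{eqT}\\
 T_n+{\sum}'Y_i\ln\frac A{Y_i}=n\int_0^A\frac{m(y)}y\,\dd y+o(a_n)=a_n\beta_n+o(a_n).\label{eqT2}
\end{gather}
The last equality holds because $n\int_{a_n}^Am(y)y^{-1}\dd y\leq nm(A)\ln4=o(a_n)$. By \eqref{eqT}, $T_n/A\to0$, and therefore $T_n\ln(A/T_n)=o(a_n)$. Now \eqref{eqT2} gives
\[
 H_n={\sum}'Y_i\ln\frac A{Y_i}-T_n\ln\frac A{T_n}+G(T_n,M_n)=a_n\beta_n+G(T_n,M_n)+o(a_n).
\]
For $0<s\leq A$, \eqref{eqG} implies $0\leq G(s,y)-s\ln^+(y/A)\leq s+s\ln(2A/s)$. Hence, using \eqref{eqT} again,
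\[
 G(T_n,M_n)=T_n\ln^+\frac{M_n}A+o(a_n)=nm(A)\ln^+\frac{M_n}A+o(a_n).
\]
It remains to divide by $a_n$.
\end{proof}

All the lower bounds in Theorem \ref{Thm_P} come from the following proposition, which needs no assumption on the growth of $m$. Comparing a new summand with the preceding sum through the truncated mean is an idea from Kesten \cite{Kes} and Erickson \cite{Eri}.

\begin{Pro}\label{Pro_incr}
Almost surely, $\limsup_{n\to\infty}\Delta_n/a_n$ is infinite if $J_1=\infty$, and it is at least $\kappa$ if $J_1<\infty$.
\end{Pro}

\begin{proof}
Since $G(s,s)=2s\ln2$, we have $\Delta_n\geq\min(M_n,Y_{n+1})$. So the first assertion follows from Lemma \ref{Lem_two}.

Let $J_1<\infty$. We may assume $\EE(Y_1)=\infty$, as otherwise $\kappa=0$. Suppose that, for some $c\in(0,\infty)$, the event $\{\Delta_n\leq ca_n\text{ for all large }n\}$ has positive probability. We have to show that $\kappa\leq c$. By the Hewitt--Savage law, this event has probability one. By \eqref{eqLevy},
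\begin{equation}\label{eqcond}
 \sum_{n\geq2}\PP(\Delta_n>ca_n\mid\cF_n)<\infty\qquad\text{a.s.}
\end{equation}
Fix $\theta>1$, and use the notation of Lemma \ref{Lem_levels}.

\smallskip
\emph{Step 1.} We replace $S_n$ in \eqref{eqcond} by a constant. The function $y/m(y)$ is continuous and non-decreasing, with limits $1$ at $0$ and $\infty$ at $\infty$. So for $n\geq2$ there is $u_n>0$ with $u_n=nm(u_n)$. The sum $\sum_{i\leq n}\min(Y_i,u_n)$ has mean $u_n$ and variance at most $nu_nm(u_n)=u_n^2$. By the Paley--Zygmund inequality,
\[
 \PP(S_n\geq u_n/\theta)\geq\eta:=\tfrac12(1-1/\theta)^2.
\]
Put $p_n:=\PP(G(u_n/\theta,Y_1)>ca_n)$ and $\zeta:=\sum_{n\geq2}p_n\one_{\{S_n\geq u_n/\theta\}}$. By \eqref{eqcond} and the monotonicity of $G$, $\zeta<\infty$ a.s. Choose $C$ with $\PP(\zeta>C)\leq\eta/2$. Then
\[
 C\geq\EE(\zeta\one_{\{\zeta\leq C\}})\geq\frac\eta2\sum_{n\geq2}p_n,
\]
so $\sum_np_n<\infty$.

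Let $d:=c\theta^3$. Call an index $k\geq2$ \emph{long} if $t_k/t_{k-1}\geq2\theta^2\ee^{dr_{k+1}}$, and \emph{short} otherwise. We show that $\ee^{-dr_{k+1}}$ is summable over each of these two classes.

\smallskip
\emph{Step 2.} Put $v_k:=t_k/m(t_k)$, a non-decreasing sequence with $1\leq v_k\leq t_k$. For a long $k$, let
\[
 h_k:=\theta^{k+1}\ee^{dr_{k+1}},\qquad N_k:=\{n\in\mathbb Z:\ t_k/h_k-1<n<t_{k+1}/h_k\}.
\]
We have $t_k/h_k\geq2v_{k-1}$ and $t_{k+1}/h_k\leq v_{k+1}$, so $N_k\subset(v_{k-1},v_{k+1})$. In particular, every $n$ belongs to at most two of the sets $N_k$.

Let $n\in N_k$. Then $u_n\geq t_{k-1}$, whence $u_n/\theta\geq n\theta^{k-2}$. For $y>nh_k$, \eqref{eqG} gives
\[
 G(u_n/\theta,y)\geq G(n\theta^{k-2},y)>n\theta^{k-2}dr_{k+1}=cn\ln t_{k+1}\geq ca_n.
\]
Thus $p_n\geq\oF(nh_k)$. The intervals $[nh_k,(n+1)h_k)$, $n\in N_k$, cover $[t_k,t_{k+1})$, so
\[
 \sum_{n\in N_k}p_n\geq\frac1{h_k}\int_{t_k}^{t_{k+1}}\oF(y)\,\dd y=\Big(1-\frac1\theta\Big)\ee^{-dr_{k+1}}.
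\]
By Step 1, the right-hand side is summable over the long indices.

\smallskip
\emph{Step 3.} Let $k$ be short, and let $w_k:=\int_{t_{k-1}}^{t_k}y\oF(y)^2(\ln y)^{-2}\,\dd y$. By the Cauchy--Schwarz inequality,
\begin{align*}
 (\theta^k-\theta^{k-1})^2=\Big(\int_{t_{k-1}}^{t_k}\oF(y)\,\dd y\Big)^2
 &\leq w_k\,(\ln t_{k+1})^2\ln\frac{t_k}{t_{k-1}}\\
 &\leq w_k\,\theta^{2k+2}r_{k+1}^2\big(\ln(2\theta^2)+dr_{k+1}\big).
\end{align*}
The function $r^2(1+r)\ee^{-dr}$ is bounded on $(0,\infty)$. Hence $\ee^{-dr_{k+1}}\leq C'w_k$, where $C'$ does not depend on $k$. Since $J_1<\infty$, this is summable over the short indices.

Steps 2 and 3 give $\Sigma(c\theta^3)<\infty$, so $\kappa\leq c\theta^4$ by Lemma \ref{Lem_levels}. Let $\theta\downarrow1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Thm_P}]
(i). We have $m(y)=o(\ln y)$, trivially if $\EE(Y_1)<\infty$, and by Lemma \ref{Lem_levels} otherwise. So Proposition \ref{Pro_repr} applies to $X_n:=\ln\cP_n-\beta_n$. It shows that $\liminf X_n\geq0$ a.s. Since $\PP(M_{2^j}>A_j)\leq q_j\to0$, it also shows that $X_n\stoch0$. Hence $\liminf X_n=0$ a.s.

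\smallskip
\emph{Step 1.} We prove that $\limsup X_n\leq\kappa$ a.s. It is enough to show that
\begin{equation}\label{eqsum}
 \sum_j2^j\,\oF\big(A_j\ee^{c\rho(A_j)}\big)<\infty\qquad\text{for all }c>\kappa.
\end{equation}
Indeed, the Borel--Cantelli lemma then gives $m(A_j)\ln^+(M_{2^j}/A_j)\leq c\ln A_j$ for all large $j$ a.s., and $\ln A_{j(n)}\sim\ln n$.

If $\EE(Y_1)<\infty$, then $\sum_jq_j<\infty$, and \eqref{eqsum} follows. Otherwise choose $\theta>1$ and $c'$ with $\theta\kappa<c'<c/\theta$. By Lemma \ref{Lem_levels}, $\Sigma(c')<\infty$ and $r_k\to\infty$. Fix a large $k$, and consider those $j$ for which $A_j\in[t_k,t_{k+1})$. Put $K_k:=\ee^{cr_k/\theta}$ and $y_j:=K_kA_j$. By \eqref{eqrho} and the inequality $2^j\leq2A_j/\ln A_j$, the $j$th term of \eqref{eqsum} is at most
\begin{equation}\label{eqterm}
 \frac{2y_j\oF(y_j)}{K_k\ln A_j}.
\end{equation}
We have $y_j\oF(y_j)\leq2(m(y_j)-m(y_j/2))$, and the intervals $(y_j/2,y_j]$ are disjoint. So the terms with $y_j\leq t_{k+1}$ add up to at most
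\[
 \frac{4m(t_{k+1})}{K_k\ln t_k}=\frac{4\theta}{K_kr_k}.
\]
The other indices satisfy $t_{k+1}/K_k<A_j<t_{k+1}$, so there are at most $1+\log_2K_k$ of them. For large $k$ we have $K_k\leq t_k\leq A_j$, and thus
\[
 y_j\oF(y_j)\leq m(y_j)\leq m(A_j^2)\leq\tfrac12\ln A_j.
\]
Hence \eqref{eqterm} is at most $1/K_k$ for each of them. Altogether, the indices belonging to $k$ contribute $O(r_k/K_k)=O(\ee^{-c'r_k})$, which proves \eqref{eqsum}.

\smallskip
\emph{Step 2.} We identify the limit points. Note that
\[
 a_{n+1}\beta_{n+1}-a_n\beta_n=\int_0^{a_{n+1}}\frac{m(y)}y\,\dd y+n\int_{a_n}^{a_{n+1}}\frac{m(y)}y\,\dd y=O((\ln n)^2).
\]
Thus $a_{n+1}X_{n+1}=a_nX_n+\Delta_n+o(a_n)$. As $(X_n)$ is a.s.\ bounded,
\begin{equation}\label{eqX}
 X_{n+1}-X_n=\frac{\Delta_n}{a_{n+1}}+o(1)\qquad\text{a.s.}
\end{equation}
Together with $\liminf X_n=0$, Proposition \ref{Pro_incr} and Step 1, this gives $\limsup X_n=\kappa$ a.s. Since $\Delta_n\geq0$, \eqref{eqX} also gives $(X_{n+1}-X_n)^-\to0$. The sequence crosses each level in $(0,\kappa)$ downwards infinitely often, by steps tending to $0$. Hence its set of limit points is $[0,\kappa]$.

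\smallskip
(ii). In this case $Y_1$ is unbounded. Suppose that $(\cP_n)$ does not oscillate unboundedly. Choose $w>0$ with $\PP(Y_1\leq w)>0$, and apply Lemma \ref{Lem_last} to $\ln\cP_n$ with $E=(0,w]$ and with $E=[2w,\infty)$. By the monotonicity of $G$, a.s.\ for all large $n$,
\[
 G(S_n,2w)-Ca_{n+1}\leq\Delta_n\leq G(S_n,w)+Ca_{n+1}.
\]
Since $G(s,2w)-G(s,w)\geq w\ln(1+s/(2w))$, we get $\ln(1+S_n)=O(a_n)$. By \eqref{eqG} and symmetry, $G(S_n,w)\leq w+w\ln(1+S_n/w)=O(a_n)$. Thus $\Delta_n=O(a_n)$ a.s., contrary to Proposition \ref{Pro_incr}.

\smallskip
For the last assertion, sufficiency is part of (i). Conversely, let $\cP_n/b_n\as1$. By (ii), we are in case (i). The convergence in probability forces $b_n\sim\ee^{\beta_n}$, and so $\kappa=0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{Cor_triple}]
In both cases $\oF(y)=O(1/y)$, so $J_1<\infty$.

(i). We may assume $\EE(Y_1)=\infty$. Integration gives $m(y)=o(\ln y/\ln\ln\ln y)$. So, for any $c>0$ and all large $y$,
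\[
 c\rho(y)\geq2\ln\ln\ln y\geq2\ln\ln m(y).
\]
The integrand of $I(c)$ is then at most $\oF/(m(\ln m)^2)$, which is integrable at infinity. Thus $\kappa=0$.

(ii). Now $m(y)\sim\lambda\ln y/\ln\ln\ln y$. After the substitution $x=\ln y$, the integrand of $I(c)$ is $x^{-1}(\ln x)^{-c/\lambda+o(1)}$ as $x\to\infty$. Thus $\kappa=\lambda$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Thm_BL}]
Fix $w>0$ with $\PP(|Y_1|\leq w)>0$.

(i). By \eqref{eqB}, we may replace $\ln\cB_n$ by $T_n/(n-1)$. Suppose that $\EE(Y_1^-)<\infty$ and $J_0<\infty$. Apply Lemmas \ref{Lem_two} and \ref{Lem_trim} to $(Y_i^+)$ with $\gamma=0$ and $\phi(z)=\min(z,1)$. For $2^{j-1}<n\leq2^j$ they give
\[
 \sum_{i=1}^nY_i^+-M_n^+=nm(2^j)+o(n)=nm(n)+o(n)\qquad\text{a.s.},
\]
because $m(2^j)-m(n)\leq2^{j-1}\oF(2^{j-1})\to0$. Since $|M_n^+-M_n|\leq|Y_1|$, the strong law for $(Y_i^-)$ yields $T_n/n-\EE(\min(Y_1,n))\as0$. As $\EE(\min(Y_1,n))=o(n)$, the same holds for $T_n/(n-1)$.

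Conversely, suppose that $(\cB_n)$ does not oscillate unboundedly. We have $T_{n+1}=T_n+\min(M_n,Y_{n+1})$, and $|\min(M_n,y)|\leq|Y_1|+w$ for $|y|\leq w$. So Lemma \ref{Lem_last} with $E=[-w,w]$ gives $\min(M_n,Y_{n+1})=O(n)$ a.s. In particular, $Y_n^-=O(n)$ a.s., so $\EE(Y_1^-)<\infty$ by the Borel--Cantelli lemma. Lemma \ref{Lem_two} gives $J_0<\infty$.

(ii). If $\EE(Y_1)<\infty$, then $M_n/n\as0$, and the claim follows from \eqref{eqL}. Let $\EE(Y_1)=\infty$, and put $R_n:=\sum_{i\leq n}Y_i\ee^{-Y_i/n}\leq S_n$. For each $K>0$ we have $R_n\geq\ee^{-K/n}\sum_{i\leq n}Y_i\one_{\{Y_i\leq K\}}$, so $R_n/n\as\infty$. Further, $\ln\cL_{n+1}=\ell_n(Y_{n+1})$, where
\[
 \ell_n(y):=\frac{S_n+y}n+\ln(R_n+y\ee^{-y/n})-\ln(S_n+y).
\]
If $R_n\geq2n$ and $0<y\leq w\leq Y_{n+1}$, then
\[
 \ell_n(Y_{n+1})-\ell_n(y)\geq(Y_{n+1}-y)\Big(\frac1n-\frac1{S_n}\Big)-\frac y{R_n}\geq\frac{Y_{n+1}-2w}{2n}.
\]
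Since $\limsup Y_{n+1}/n=\infty$ a.s., the conclusion of Lemma \ref{Lem_last} fails for $E=(0,w]$. Hence $(\cL_n)$ oscillates unboundedly.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{Cor_scale}]
We have already seen that $\EE(Y_1)<\infty$ implies $J_0<\infty$. If $J_0<\infty$, then $J_1<\infty$, and the Cauchy--Schwarz inequality gives $m(y)\leq m(2)+\sqrt{J_0\ln y}$ for $y\geq2$. So $\rho(y)\geq m(y)/C$ for $y\geq2$, with some constant $C$. The substitution $u=m(y)$ shows that $I(c)<\infty$ for all $c>0$.

For the given tails, $\EE(Y_1)<\infty$ is equivalent to $\alpha>1$, and $J_0<\infty$ is equivalent to $\alpha>\frac12$. If $\alpha>0$, then Corollary \ref{Cor_triple}(i) applies. If $\alpha\leq0$, then $m(y)$ is not $o(\ln y)$, so $\kappa=\infty$ by Lemma \ref{Lem_levels}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Thm_CLT}]
(i). We have $M_n/\sqrt n\as0$. By \eqref{eqB} and \eqref{eqL}, $\sqrt n(\ln Q_n-S_n/n)\as0$ for $Q_n=\cB_n$ and $Q_n=\cL_n$. The central limit theorem and the Delta method give \eqref{clt1}.

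As in \cite{BB}, write \eqref{eqP} in the form
\[
 \ln\cP_n=\frac{S_n}n+\frac1{\ln n}\Big(\frac{S_n}n\ln\frac{S_n}n-\frac1n\sum_{i=1}^nY_i\ln Y_i\Big).
\]
The sequence $\sqrt n\big(\frac{S_n}n\ln\frac{S_n}n-\mu\ln\mu\big)$ is tight. So \eqref{clt2} will follow from
\[
 \frac1{\sqrt n\ln n}\sum_{i=1}^n\big(Y_i\ln Y_i-\EE(Y_1\ln Y_1)\big)\stoch0.
\]
Since $\PP(M_n>\sqrt n)\to0$, we may multiply each $Y_i\ln Y_i$ by $\one_{\{Y_i\leq\sqrt n\}}$. The variance of the resulting expression is at most $\EE\big(Y_1^2(\ln Y_1/\ln n)^2\one_{\{Y_1\leq\sqrt n\}}\big)$. This tends to $0$ by dominated convergence, with majorant $1+Y_1^2$. As $(\ln y)/y$ decreases on $[\ee,\infty)$, for $n\geq8$ the absolute value of its expectation is
\[
 \frac{\sqrt n}{\ln n}\EE\big(Y_1\ln(Y_1)\one_{\{Y_1>\sqrt n\}}\big)\leq\frac12\EE\big(Y_1^2\one_{\{Y_1>\sqrt n\}}\big)\to0.
\]

(ii). For large $K$, let $p:=\PP(|Y_1|\leq K)$ and
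\[
 \sigma_K^2:=p\,\DD^2\big(Y_1\bigm||Y_1|\leq K\big)=\frac1{2p}\EE\big((Y_1-Y_2)^2\one_{\{|Y_1|\leq K,\,|Y_2|\leq K\}}\big).
\]
Then $\sigma_K\to\infty$ as $K\to\infty$. Fix $K$ with $\sigma_K>0$. Put $Y_i^*:=Y_i\one_{\{|Y_i|>K\}}$, $\cG_n:=\sigma(Y_1^*,\ldots,Y_n^*)$, $S_n^*:=\sum_{i\leq n}Y_i^*$ and $U_n:=S_n-S_n^*$. We claim that
\begin{equation}\label{eqg}
 \sqrt n\,\big(\ln Q_n-g_n(U_n)\big)\stoch0,
\end{equation}
where $g_n$ is a function determined by $Y_1^*,\ldots,Y_n^*$, and $g_n'\geq1/(2n)$ on a deterministic interval that contains $U_n$ with probability tending to $1$.

For $\cB_n$, take $g_n(u):=(u+S_n^*-\max_{i\leq n}Y_i^*)/(n-1)$ on $\RR$. By \eqref{eqB}, the error is at most $(K+\ln n)/(n-1)$.

For $\cL_n$, put $R_n^*:=\sum_{i\leq n}Y_i^*\ee^{-Y_i^*/(n-1)}\leq S_n^*$, and take
\[
 g_n(u):=\frac{S_n^*+u}{n-1}+\ln\frac{R_n^*+u}{S_n^*+u},\qquad u>0.
\]
The second term is non-decreasing in $u$. By \eqref{eqL}, the error is at most $K/(n-1)$.

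For $\cP_n$, with $0\ln0:=0$, take
\[
 g_n(u):=\frac{(S_n^*+u)\ln(S_n^*+u)-\sum_{i\leq n}Y_i^*\ln Y_i^*-n\EE(Y_1\ln(Y_1)\one_{\{Y_1\leq K\}})}{n\ln n},\qquad u>0.
\]
The error is a sum of $n$ bounded centered i.i.d.\ variables divided by $n\ln n$. The derivative is at least $1/(2n)$ on $[\sqrt n,\infty)$, and $\PP(U_n\geq\sqrt n)\to1$. This proves the claim.

Given $\cG_n$, the variable $U_n$ is a sum of $\nu_n$ i.i.d.\ variables with the law of $Y_1$ given $|Y_1|\leq K$, where $\nu_n$ is $\cG_n$-measurable and $\nu_n/n\as p$. Convergence of distribution functions in the central limit theorem is uniform. Hence \eqref{eqg} implies, for each $t>0$,
\begin{align*}
 \limsup_{n\to\infty}\PP\big(\sqrt n\,|\ln Q_n-c_n|\leq t\big)
 &\leq\limsup_{n\to\infty}\EE\Big(\sup_{x\in\RR}\PP\big(|U_n-x|\leq2(t+1)\sqrt n\bigm|\cG_n\big)\Big)\\
 &\leq\frac{4(t+1)}{\sqrt{2\pi}\,\sigma_K}.
\end{align*}
Letting $K\to\infty$ completes the proof.
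\end{proof}

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendices}

\section{The largest observations}\label{App_trim}

Let $\gamma\in\{0,1\}$, and put $a_n:=n(\ln n)^\gamma$, $A_j:=a_{2^j}$ and $q_j:=2^j\oF(A_j)$, $j\in\NN$. Note that $2\leq A_{j+1}/A_j\leq4$. The first lemma is standard in the theory of trimmed sums, cf.\ \cite{Mori1,Mori2}.

\begin{Lem}\label{Lem_two}
If $J_\gamma<\infty$, then $\sum_jq_j^2<\infty$, and, a.s.\ for all large $j$, at most one of $Y_1,\ldots,Y_{2^j}$ exceeds $A_j$. If $J_\gamma=\infty$, then $\limsup_{n\to\infty}\min(M_n,Y_{n+1})/a_n=\infty$ a.s.
\end{Lem}

\begin{proof}
Fix $K>0$. For large $j$, the integral of $y(\ln y)^{-2\gamma}$ over $[KA_j,KA_{j+1}]$ lies between two positive constant multiples of $4^j$. As $\oF$ is monotone, $J_\gamma<\infty$ is therefore equivalent to $\sum_j(2^j\oF(KA_j))^2<\infty$. The first assertion follows by taking $K=1$ and using the Borel--Cantelli lemma.

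Let $J_\gamma=\infty$. For $j\geq2$, consider the event that both halves of the block $(2^{j-1},2^j]$ contain an index $i$ with $Y_i>KA_j$. These events are independent, and their probabilities are at least $\frac14\min(1,2^{j-2}\oF(KA_j))^2$. So infinitely many of them occur a.s. Since $K$ is arbitrary, the second assertion follows.
\end{proof}

The next lemma is a weighted variant of the sufficiency part of Mori's theorem. The logarithmic factor is what Proposition \ref{Pro_repr} needs.

\begin{Lem}\label{Lem_trim}
Suppose that $\PP(Y_1\geq0)=1$ and $J_\gamma<\infty$. Let $\phi$ be non-decreasing on $[0,\infty)$, with $0\leq\phi(z)\leq C\min(z,1)^{3/4}$ for some constant $C$. Put
\[
 D_j:=\max_{1\leq n\leq2^j}\Big|\sum_{i=1}^n\phi\Big(\frac{Y_i}{A_j}\Big)-\phi\Big(\frac{M_n}{A_j}\Big)-n\EE\Big(\phi\Big(\frac{Y_1}{A_j}\Big)\Big)\Big|,\qquad
 \Lambda_j:=1+\ln^+\frac{M_{2^j}}{A_j}.
\]
Then $D_j\Lambda_j\as0$ as $j\to\infty$.
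\end{Lem}

\begin{proof}
Write $N:=2^j$, $Z_i:=Y_i/A_j$, $\bar\phi:=\EE(\phi(Z_1))$, and
\[
 V_j:=N\EE\big(\min(Z_1,1)^{3/2}\big),\qquad W_j:=N\EE\big((1+\ln^+Z_1)^2\one_{\{Z_1>1\}}\big).
\]
For $V_j$, split the range of $Z_1$ at the points $2^{-l}$, $0\leq l<j$, and use $N\PP(Z_1>2^{-l})\leq2^lq_{j-l}$. For $W_j$, split the range of $Y_1$ at the points $A_{j+l}$, $l\geq0$. This gives
\[
 V_j\leq3\sum_{l=0}^{j-1}2^{-l/2}q_{j-l}+3\cdot2^{-j/2},\qquad
 W_j\leq9\sum_{l=0}^\infty(l+1)^22^{-l}q_{j+l}.
\]
By Lemma \ref{Lem_two} and Young's convolution inequality, $(V_j)$ and $(W_j)$ are square summable.

Fix $\eps>0$, and choose $\delta\in(0,1)$ with $\phi(\delta)\leq\eps$. Note that $N\PP(Z_1>\delta)\leq\delta^{-3/2}V_j$.

\smallskip
\emph{Step 1.} We consider the event $\{M_N>\delta A_j\}$. For $i\leq N$, the variable
\[
 \Gamma_i:=\max_{n\leq N}\Big|\sum_{l\leq n,\ l\ne i}(\phi(Z_l)-\bar\phi)\Big|
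\]
is independent of $Z_i$. For $l\ne i$, $l\leq N$, we have $\phi(Z_l)\leq2\Gamma_i+\bar\phi$. Treating $n\geq i$ and $n<i$ separately, we see that $D_j\leq3\Gamma_i+\bar\phi$ on $\{M_N=Y_i\}$. Doob's inequality gives $\EE(\Gamma_i^2)\leq4C^2V_j$, and also $\bar\phi^2\leq C^2V_j$. Hence, with a constant $C'$,
\begin{align*}
 \EE\big(D_j^2\Lambda_j^2\one_{\{M_N>\delta A_j\}}\big)
 &\leq\sum_{i=1}^N\EE\big((3\Gamma_i+\bar\phi)^2\big)\EE\big((1+\ln^+Z_i)^2\one_{\{Z_i>\delta\}}\big)\\
 &\leq C'V_j(W_j+\delta^{-3/2}V_j).
\end{align*}
This is summable in $j$, so $D_j\Lambda_j\one_{\{M_N>\delta A_j\}}\as0$.

\smallskip
\emph{Step 2.} Let $\Gamma$ be the largest absolute value of the first $N$ partial sums of the i.i.d.\ variables $\phi(\min(Z_i,\delta))-\EE(\phi(\min(Z_1,\delta)))$. On $\{M_N\leq\delta A_j\}$ we have $\Lambda_j=1$ and
\[
 D_j\leq\Gamma+\eps+C\delta^{-3/2}V_j.
\]
We use the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}. The summands are bounded by $\eps$ in absolute value. So the first partial sum outside $[-\eps,\eps]$ lies in $[-2\eps,2\eps]$. Restarting at that time and using Kolmogorov's inequality, we get
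\[
 \PP(\Gamma>3\eps)\leq\PP(\Gamma>\eps)^2\leq(C^2V_j/\eps^2)^2,
\]
which is summable in $j$. Together with Step 1, this shows that $\limsup_jD_j\Lambda_j\leq4\eps$ a.s.
\end{proof}

\section{Replacing the last observation}\label{App_last}

We use two classical facts, see, e.g., Durrett \cite{Dur}. By the Hewitt--Savage law, a measurable function of an i.i.d.\ sequence which is invariant under finite permutations is a.s.\ constant. By L\'evy's form of the Borel--Cantelli lemma, for events $E_n\in\cF_n$ we have, up to a null set,
\begin{equation}\label{eqLevy}
 \{E_n\text{ occurs for finitely many }n\}=\Big\{\sum_n\PP(E_{n+1}\mid\cF_n)<\infty\Big\}.
\end{equation}

\begin{Lem}\label{Lem_last}
Let $Y_1$ take its values in an interval $\mathcal Y$, and let $f_n:\mathcal Y^n\to\RR$, $n\geq2$, be symmetric Borel functions. Suppose that, for some real sequence $(c_n)$,
\[
 \PP\Big(\limsup_{n\to\infty}|f_n(Y_1,\ldots,Y_n)-c_n|<\infty\Big)>0.
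\]
Then there is a constant $C$ such that, for each Borel set $E\subset\mathcal Y$ with $\PP(Y_1\in E)>0$, a.s.\ for all large $n$,
\[
 \inf_{y\in E}\big|f_{n+1}(Y_1,\ldots,Y_n,Y_{n+1})-f_{n+1}(Y_1,\ldots,Y_n,y)\big|\leq C.
\]
\end{Lem}

\begin{proof}
By the Hewitt--Savage law, the upper limit is a.s.\ equal to a finite constant. So there is $C$ such that a.s.\ only finitely many of the events $E_n:=\{|f_n(Y_1,\ldots,Y_n)-c_n|>C/2\}$ occur. By \eqref{eqLevy}, $\PP(E_{n+1}\mid\cF_n)\as0$. Once this conditional probability is smaller than $\PP(Y_1\in E)$, some $y\in E$ satisfies $|f_{n+1}(Y_1,\ldots,Y_n,y)-c_{n+1}|\leq C/2$. The triangle inequality completes the proof.
\end{proof}

\end{document}
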